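\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Time-Optimal Bilevel Sweeping Control with an Exit Condition\\ on the Follower Is Undecidable in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time-optimal bilevel sweeping control model of Pereira and Khalil. A leader translates a disc inside a circular room, and a follower stays in the disc with minimum effort, helped by a truncated normal reaction whose use is charged. We impose the exit condition on the follower instead of on the center of the disc. We prove that the resulting free-time problem is algorithmically unsolvable in the plane, although both agents are fully controllable and a cooperating follower exits in an explicitly bounded time. For every truncation level, every bound on the leader's speed, and every sufficiently large room, we construct a drift and a finite-dimensional semialgebraic family of scalar mobilities, indexed by the polynomials $F$ of given degree in a given number of variables. The leader can make the follower exit if and only if $F$ is positive at some point with nonnegative integer coordinates, and the time needed is at least exponential in the size of the smallest such point. This holds for the optimistic and the pessimistic formulation, and also when the follower is optimal only up to a fixed additive tolerance. Consequently, the finite minimum times have no computable bound, and no computable penalty parameter makes the value function flattening globally exact.
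\end{abstract}

\section{Introduction}

In this article, we show that a time-optimal bilevel control problem with a sweeping process at the lower level can encode any Diophantine equation. The model comes from the control of structured crowds. It was introduced by Khalil and Pereira \cite{KP}, and we use the version in \cite{PK}, in which the normal cone is truncated and its use enters the lower level cost. The approach of \cite{PK} is to flatten the two levels by exact penalization and to derive a maximum principle in a form suited to indirect numerical methods. We address the question behind that program: can one compute how fast a coordinator can bring a self-interested population to the exit?

The sweeping process $\dot x\in-N_{C(t)}(x)$ goes back to Moreau \cite{Mo}, and its use for crowds to Maury and Venel \cite{MV}. Necessary conditions for its optimal control are available in many settings. See \cite{CHHM,dPFS,ZNS}, and \cite{BRB,CMNP} for recent results with free final time. The bilevel theory \cite{KP,PK,CKMNP} combines these developments with the value function technique of Ye \cite{Ye}. In \cite{PK,CKMNP}, the upper level cost and target involve only the centers of the moving sets, so the leader needs only that the lower level problem have a solution. Here the leader must also care where that solution ends.

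Consider a circular room $Q$ and a group confined to a translate of a smaller disc $Q_1$. As in \cite{PK}, the group is represented by one point $x$. There are two decisions.
\begin{itemize}
\item At the upper level, the leader announces a motion of the disc inside the room, aiming to have the group at the exit as early as possible.
\item At the lower level, the follower knows this motion and stays in the disc with the least effort.
\end{itemize}
We identify $\R^2$ with $\mathbb C$ and denote the closed unit disc by $\B$. Let $Q=R\B$, $Q_1=\B$, and $a=R-1$. The door is the arc $E=\{x\in\partial Q:|x-R|\le2\}$, and the exit set is $\bar E=\{x\in Q:\operatorname{dist}(x,E)\le1/2\}$. The upper level problem is
\begin{align}
(P_H)\qquad\text{Minimize }\ &T\nonumber\\
\text{subject to }\ &\dot y(t)\in V\ \text{a.e.},\quad y(0)=0,\quad Q_1+y(t)\subset Q\ \text{on }[0,T],\label{motion}\\
&x(T)\in\bar E,\quad\text{where }(x,u,u_0)\text{ solves }(P_L(T,y)).\label{exit}
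\end{align}
The lower level problem is that of \cite{PK}:
\begin{align*}
(P_L(T,y))\qquad\text{Minimize }\ &J_L=\int_0^T\big(|u|^2+u_0^2\big)\,dt\\
\text{subject to }\ &\dot x=f(x,u)-Mu_0\,(x-y),\quad u\in U,\quad u_0\in[0,1]\quad\text{a.e.},\\
&u_0(t)=0\ \text{whenever }|x(t)-y(t)|<1,\\
&x(t)\in Q_1+y(t)\ \text{on }[0,T].
\end{align*}
The vector $Mu_0(x-y)$ ranges over the truncated cone $N_{Q_1+y}(x)\cap M\B$, and the follower chooses $x(0)\in Q_1$. We call a pair $(T,y)$ satisfying (\ref{motion}) a \emph{motion}, and a feasible triple $(x,u,u_0)$ a \emph{response} to it.

\begin{remark}
The only change to the model of \cite{PK} is that (\ref{exit}) concerns $x(T)$ rather than $y(T)$. Under the assumptions of the next section, every motion has an optimal response. The problem with a target for $y(T)$ is then solved by moving along a straight line at full speed, wherever this leaves the follower.
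\end{remark}

Bilevel programs are known to be computationally hard \cite{Je}, and many reachability questions in control are undecidable \cite{BT}. Smooth flows can simulate Turing machines in dimension three \cite{Moore,CMPP}. Diophantine equations have been encoded in quantum systems with a finite set of controls \cite{BP}, and undecidable differential games have been built from computable data defined by infinite series \cite{IKP}. Our setting is different in several respects. Each agent moves in the plane and can move in every direction, the data have a finite algebraic description, and the follower need not optimize exactly. To our knowledge, no undecidability result was known for bilevel sweeping control.

The closest antecedents of the proof lie in automata theory. Krob \cite{Kr} reduced Hilbert's tenth problem to the comparison of min-plus automata. Letting a minimizer profit from any error in a proposed computation is the method of \cite{ABK}, and it is used with real-valued delays in weighted timed games \cite{BBM,GO}. Amplifying a small advantage by repeating the computation is familiar from probabilistic automata \cite{CL}. Step 1 below adapts these ideas. The main work is to realize them with a continuous planar system in which the leader acts only by translating a disc, and neither agent can be made to respect any discrete rules.

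Section \ref{sec:main} contains the assumptions, the main theorem and its consequences. Section \ref{sec:proof} gives the proof, with the auxiliary propositions proved in the Appendix. Section \ref{sec:concl} discusses the scope of the result.

\medskip
\noindent\textbf{Notation.} We write $\N=\{0,1,\dots\}$. The Euclidean, sum and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. Along a response, $L=|u|^2+u_0^2$ is the rate of effort, and $\mathbf 1_c$ is the indicator of the contact times $\{|x-y|=1\}$. A map is \emph{semialgebraic over $\mathbb Q$} if its graph is a finite Boolean combination of polynomial inequalities with integer coefficients.

\section{Main Theorem}\label{sec:main}

All the instances that we construct satisfy the following assumptions.
\begin{itemize}
\item[A1] $f(x,u)=b(x)+\gamma(x)u$, where the drift $b$ and the scalar mobility $\gamma\ge1$ are bounded and Lipschitz continuous.
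\item[A2] $U=\bar u\B$ and $V=\bar v\B$, with $\bar u,\bar v>0$.
\item[A3] $(\bar v+M)\B\subset f(x,U)$ for all $x$.
\end{itemize}

\begin{remark}
These assumptions imply the hypotheses H1--H5 of \cite{PK}, including full controllability and the bounds on the truncation level. By A3, $x=y$ is the arc of a response to any motion. An optimal response exists by the direct method: the dynamics and the relation $u_0(1-|x-y|)=0$ are preserved when arcs converge uniformly and controls converge weakly in $L_2$.
\end{remark}

Let $\varphi(T,y)$ be the value of $(P_L(T,y))$. A response is \emph{$\varepsilon$-optimal} if $J_L\le\varphi(T,y)+\varepsilon$. Since optimal responses need not be unique, (\ref{exit}) has several readings.

\begin{definition}[Minimum times]
The optimistic time $T^o_\varepsilon$ is the infimum of $T$ over the motions for which some $\varepsilon$-optimal response has $x(T)\in\bar E$. The pessimistic time $T^p_\varepsilon$ is the infimum over the motions for which every $\varepsilon$-optimal response does. We set $\inf\emptyset=\infty$.
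\end{definition}

For $0\le\varepsilon\le1$ we have
\begin{equation}\label{chain}
T^o_1\le T^o_\varepsilon\le T^o_0\le T^p_0\le T^p_\varepsilon\le T^p_1 .
\end{equation}

Given integers $N,D\ge1$, put $d=\binom{N+D}{D}$ and $q=1+(N+1)d$. Let $\mathcal P\cong[-1,1]^d$ be the set of polynomials in $N$ variables, of degree at most $D$, with coefficients in $[-1,1]$. For $F\in\mathcal P$, define
\[
\nu(F)=\inf\{|n|_1:\ n\in\N^N,\ F(n)>0\}\in\N\cup\{\infty\}.
\]

\begin{theorem}\label{main}
Fix integers $N,D,s\ge1$ and rational numbers $M>0$, $\bar v>0$ and $R\ge2q+5$. There exist a rational $\bar u$, constants $c,C_1>0$, a drift $b$, and mobilities $\gamma_F$, $F\in\mathcal P$, with the following properties.
\begin{itemize}
\item[1.] Regularity. The maps $b$ and $(x,F)\mapsto\gamma_F(x)$ are of class $C^s$ and semialgebraic over $\mathbb Q$, and A1--A3 hold for every $F$.
\item[2.] Cooperative exit. For every $F$, some motion of duration $a/\bar v+2$ has a response with $x(T)\in\bar E$ and $J_L\le C_1$.
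\item[3.] Lower bound. $T^o_1(F)\ge c\,2^{\nu(F)}$. In particular, $T_1^o(F)=\infty$ if $\nu(F)=\infty$.
\item[4.] Attainability. If $\nu(F)<\infty$, then $T^p_1(F)<\infty$.
\end{itemize}
\end{theorem}

Thus each of the times in (\ref{chain}) is finite exactly when $F$ is positive somewhere on $\N^N$.

\begin{corollary}\label{cor1}
There are $N$ and $D$ such that the following holds for every family given by Theorem \ref{main} and each of the times $T(F)$ in (\ref{chain}). No algorithm decides, given $F\in\mathcal P$ with rational coefficients, whether $T(F)<\infty$. Moreover, no computable function of such $F$ bounds $T(F)$ whenever it is finite.
\end{corollary}

\begin{proof}
By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Ma}, there is an integer polynomial $G(m,n_1,\dots,n_N)$ for which the set $\{m\in\N:\ G(m,n)=0\text{ for some }n\in\N^N\}$ is not computable. Let $D=2\deg G$, and let $F_m\in\mathcal P$ be $1-2G(m,\cdot)^2$ divided by the largest absolute value of its coefficients. Then $m$ belongs to this set if and only if $\nu(F_m)<\infty$, which proves the first claim. By item 3, a computable bound on $T(F_m)$ would give one on $\nu(F_m)$, and a finite search would then decide the set.
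\end{proof}

Flattening by penalization replaces the two levels, for some $\rho\ge0$, by the problem
\[
(P_F^\rho)\qquad\text{Minimize }\ T+\rho\,\big(J_L-\varphi(T,y)\big)\ \text{ over all motions and responses with }x(T)\in\bar E .
\]
By item 2, its value is at most $a/\bar v+2+\rho C_1$. Corollary \ref{cor1} therefore gives the following.

\begin{corollary}
In the setting of Corollary \ref{cor1}, let $\rho(F)$ and $K(F)$ be any computable functions with positive integer values. There is a rational $F$ for which $T^o_0(F)$ is finite and exceeds $K(F)$ times the value of the flattened problem with parameter $\rho(F)$.
\end{corollary}

\section{Proof of the Main Theorem}\label{sec:proof}

Near the wall of the room we build concentric lanes. The outer lanes lead into the exit set and the inner ones do not. The leader carries the disc around the room and, at certain places, presses the follower against the drift. The price of being pressed differs from lane to lane, and the follower climbs to the outer lanes only if this pays off. There are five steps.
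\begin{itemize}
\item[Step 1.] We express the condition $\nu(F)<\infty$ as a comparison between sums of minima of linear forms. The variables will be the amounts of pressing.
\item[Step 2.] We introduce coordinates in which a follower on an outer lane can always be imitated on an inner lane, whatever the leader does.
\item[Step 3.] We construct $b$ and $\gamma_F$, so that the lanes carry the linear forms of Step 1.
\item[Step 4.] We prove item 3 by comparing a response that exits with its imitations.
\item[Step 5.] We prove item 4. Here the leader shakes the disc about one of its boundary points. The reaction remains useful at that point and becomes useless on the inner lanes.
\end{itemize}

\subsection{From Polynomials to Sums of Minima}

Let $\mathbf m(n)\in\R^d_+$ be the vector of monomials of degree at most $D$ in $n\in\N^N$, so that $F(n)=\langle F,\mathbf m(n)\rangle$ and $|\mathbf m(0)|_1=1$. By the binomial formula, increasing $n_i$ by one multiplies $\mathbf m(n)$ by a fixed nonnegative integer matrix. Let $P_1,\dots,P_N$ be these matrices divided by a common integer, so large that $|P_iz|_1\le\frac12|z|_1$.

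A \emph{schedule} is a finitely supported sequence $\tau=(\tau^k)_{k\in\Z}$, where
\[
\tau^k=(\varsigma_k,z_k^0,\dots,z_k^N)\in\R_+\times(\R^d_+)^{N+1}=\R_+^q .
\]
One should think of $\varsigma_k$ as starting a computation, of $z_k^i$, $i\ge1$, as a vector to be multiplied by $P_i$, and of $z^0_k$ as a vector on which $F$ is evaluated. Put
\[
\alpha_k=\min_{0\le i\le N}\sum_{i'\ne i}|z_k^{i'}|_1,\qquad
\xi_k=\sum_{i=0}^Nz^i_{k+1}-\varsigma_{k+1}\mathbf m(0)-\sum_{i=1}^NP_iz_k^i ,
\]
and, for $\iota\in\{0,1\}$,
\[
\mathcal A(\tau)=2\sum_k\alpha_k,\qquad
\mathcal B_\iota(\tau)=\sum_{k\equiv\iota\ (\mathrm{mod}\ 2)}\Big(\langle F,z_k^0+z_{k+1}^0\rangle-2d\,|\xi_k|_\infty\Big).
\]

\begin{proposition}\label{p:comb}
Every schedule satisfies $\min_\iota\mathcal B_\iota(\tau)-\mathcal A(\tau)\le2^{-\nu(F)}|\tau|_1$. If $\nu(F)<\infty$, some schedule supported in $\{k\ge0\}$ satisfies $\mathcal A(\tau)=0<\mathcal B_0(\tau)=\mathcal B_1(\tau)$.
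\end{proposition}

\subsection{Coordinates Adapted to the Moving Disc}

Write $r=|x|$. For $|r-a|\le1$, define $h(r)\in[0,\pi/2]$ by $\cos h(r)=(r^2+a^2-1)/(2ar)$. The disc $Q_1+ae^{\ii\theta}$, which touches $\partial Q$, consists of the points of this annulus with $|\arg x-\theta|\le h(r)$. The function $h$ decreases on $[a,a+1]$. Put
\[
h_0=h(a+0.9),\qquad h_1=\max h=\arcsin(1/a),\qquad\lambda=\pi/(q+2).
\]
Since $a\ge2(q+2)\ge14$, we have $4h_1\le\lambda$ and $h_1\le2/R$.

Choose a nondecreasing $C^{s+3}$ function $\Phi$ with $\Phi(t)\le t$, $\Phi(t)=t$ for $t\le\cos h_0$, and $\sup\Phi<1$. On the annulus $|r-a|\le3$, set
\[
\omega(r)=\arccos\Phi\Big(\frac{r^2+a^2-1}{2ar}\Big),\qquad\sigma=\arg x-\omega(r),\qquad
\eta=r-a-\frac{\sin(n_0\sigma)}{n_0}\,\frac{\langle\nabla r,\nabla\sigma\rangle}{|\nabla\sigma|^2}.
\]
The last quotient depends on $r$ only. We take for $n_0$ a multiple of $2(q+2)$ so large that $(\sigma,\eta)$ are coordinates and $|\eta-(r-a)|\le0.01$. Denote the inverse map by $X(\sigma,\eta)$, and its partial derivatives by $X_\sigma,X_\eta$. Along arcs, $\sigma$ is lifted continuously to $\R$.

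On the curves $\sigma=\sigma_l:=l\lambda$, $l\in\Z$, differentiation gives $\nabla\eta\perp\nabla\sigma$. Hence
\begin{equation}\label{orth}
X_\sigma=\nabla\sigma/|\nabla\sigma|^2\quad\text{when }\sigma=\sigma_l .
\end{equation}
For $|r-a|\le1$ we have $h\le\omega\le\max\{h,h_0\}$. This gives two facts about the disc $Q_1+ae^{\ii\theta}$.
\begin{itemize}
\item[(G1)] It is contained in $\{\theta-2h_1\le\sigma\le\theta\}$.
\item[(G2)] It contains $\{\theta-2h_0\le\sigma\le\theta,\ 0.15\le\eta\le0.85\}$. The points of this set with $\sigma=\theta$ lie on its boundary, and $\nabla\sigma$ is an outward normal there.
\end{itemize}
The next property holds for all admissible positions of the disc.

\begin{proposition}\label{p:dom}
Let $|y|\le a$ and $x\in Q_1+y$. If $a+0.1\le|x'|\le\min\{|x|,a+0.9\}$ and $\sigma(x')=\sigma(x)$, then $x'\in Q_1+y$.
\end{proposition}

\subsection{Construction of the Drift and of the Mobility}

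Below, a \emph{cutoff} is a $C^{s+3}$ function with values in $[0,1]$. Fix $0<\ell\le h_0/2$, so that $8\ell\le4h_1\le\lambda$.

\medskip\noindent a) \emph{Gates and valves.}
The position $\sigma=k\pi$ is called \emph{gate} $k$. The $q+1$ positions $\sigma_l$ strictly between gates $k$ and $k+1$ are the \emph{valves} of \emph{block} $k$. The first $q$ of them are \emph{active} and the last is \emph{idle}. We index the $q$ components of $\tau^k$, in order, by the active valves $l$ of block $k$, and write them as $\tau_l$.

For each valve, let $\chi_l(\sigma)=\chi(\sigma-\sigma_l)$, where $\chi$ is a cutoff supported in $(-\ell,\ell)$ with $\chi(0)=1$. Let $g(\sigma)$ be a cutoff that is positive exactly on the intervals $(\sigma_l-4\ell,\sigma_l)$, $l$ a valve, and has the same shape on each. We require $g=1$ on the \emph{core} $[\sigma_l-3\ell,\sigma_l-2\ell]$, and $g$ nonincreasing on $[\sigma_l-3\ell,\sigma_l]$.

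\medskip\noindent b) \emph{Lanes and their prices.}
Lane $j$ is a curve $\eta=\eta_j$. Its \emph{cell} is a closed interval $\Lambda_j$ centered at $\eta_j$. The cells are pairwise disjoint, and $\zeta_j(\eta)$ is a cutoff supported in $\Lambda_j$ with $\zeta_j(\eta_j)=1$. The lanes form four \emph{bundles}, listed in order of increasing $\eta$: a single lane $0$, two bundles $B_0,B_1$ of $2d$ lanes each, and a bundle $A$ of $N+1$ lanes. The cells of $A$ are called \emph{outer} and lie in $(0.7,0.8)$. All others are \emph{inner} and lie in $(0.15,0.25)$.

Let $0<\kappa\le1/(6d)$, to be fixed last. For lanes $j$ and valves $l$, define numbers $p_{jl}$ as follows.
\begin{itemize}
\item The lanes $j\in A$ correspond to $i=0,\dots,N$. Summed over the active valves of block $k$, the linear form $\sum p_{jl}\tau_l$ equals $2\kappa\sum_{i'\ne i}|z_k^{i'}|_1$. Thus $p_{jl}\in\{0,2\kappa\}$.
\item The lanes $j\in B_\iota$ correspond to a sign and an index $m\le d$. Summed over the active valves of blocks $k$ and $k+1$, where $k\equiv\iota$, the form $\sum p_{jl}\tau_l$ equals $\kappa\big(\langle F,z^0_k+z^0_{k+1}\rangle\pm2d(\xi_k)_m\big)$.
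\item At idle valves, $p_{jl}=0$ for $j\ne0$.
\item On lane $0$, $p_{0l}=-\frac12$ at active valves and $p_{0l}=\frac12$ at idle valves.
\end{itemize}
These numbers are affine in $F$ and repeat every two blocks. For $j\neq0$, $|p_{jl}|\le3d\kappa\le\frac12$. Every gate is declared \emph{open} to $A$, and gate $k$ is open to $B_\iota$ when $k\equiv\iota$. Choosing the cheapest lane between consecutive open gates produces the total $\kappa\mathcal A(\tau)$ in $A$, and $\kappa\mathcal B_\iota(\tau)$ in $B_\iota$.

\medskip\noindent c) \emph{The drift.}
Between any two consecutive inner cells, and any two consecutive outer cells, place a \emph{ridge}. This is a difference of two cutoffs in $\eta$, supported in the gap, which equals $-1$ on one subinterval and $+1$ on another. If the two cells belong to the same bundle, multiply the ridge by a $2\pi$-periodic cutoff in $\sigma$ that vanishes within distance $\ell$ of the gates open to this bundle, and equals $1$ at distance at least $2\ell$ from them.

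Let $\psi(\sigma,\eta)$ be the sum of all ridges and of $-K_1\psi_1(\eta)+K_2\psi_2(\eta)$, where $K_1,K_2\ge1$. The cutoff $\psi_1$ is supported in $(0.35,0.45)$ and equals $1$ on $[0.38,0.42]$. The cutoff $\psi_2$ is supported in $(0.55,0.65)$ and equals $1$ on $[0.58,0.62]$. Define
\[
b=g(\sigma)X_\sigma+\psi(\sigma,\eta)X_\eta .
\]

\noindent d) \emph{The mobility.}
Choose $\Gamma$ so that $\gamma_*^2:=\Gamma/(2|\nabla\sigma|^2)-M^2\ge1$, and then $\Gamma'\ge\Gamma\max(|X_\sigma|+|X_\eta|/\ell)^2$. Let $\chi^G$ be a $\pi$-periodic cutoff equal to $1$ on the sets $\{|\sigma-k\pi|\le\ell,\ 0.15\le\eta\le0.25\}$ and supported in the sets $\{|\sigma-k\pi|<2\ell,\ 0.1<\eta<0.3\}$. Define $\gamma=\gamma_F$ by
\begin{align}
\gamma^2=\gamma_*^2+\Gamma'\chi^G
&+\sum_{j\notin A}\zeta_j\Big(\frac{\Gamma|X_\sigma|^2}{1+\sum_lp_{jl}\chi_l}-\gamma_*^2\Big)\nonumber\\
&+\sum_{j\in A}\sum_l\zeta_j\chi_l\Big(\frac{\Gamma}{(1+p_{jl})|\nabla\sigma|^2}-M^2-\gamma_*^2\Big).\label{gamma}
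\end{align}
Since $|X_\sigma||\nabla\sigma|\ge1$, all the brackets are nonnegative. Hence $1\le\gamma\le\bar\gamma$, with $\bar\gamma$ independent of $F,\kappa,K_1,K_2$. We use these formulas for $|r-a|\le2$, and pass to $b=0$, $\gamma=1$ for $|r-a|\ge3$ by a cutoff in $r$.

The vector $\dot x-b$ has length at most $(\gamma^2+M^2\mathbf 1_c)^{1/2}L^{1/2}$. So, along any response and for any $C^1$ function $z$,
\begin{equation}\label{CS}
\Big(\frac{d}{dt}z(x)-\langle\nabla z,b\rangle\Big)^2\le(\gamma^2+M^2\mathbf 1_c)\,|\nabla z|^2L .
\end{equation}
In particular, for $|r-a|\le2$,
\begin{equation}\label{mu}
L\ge\mu w,\qquad\text{where}\quad w=\frac{(\dot\sigma-g(\sigma))^2}{\Gamma},\quad\mu=\frac{\Gamma}{(\gamma^2+M^2)|\nabla\sigma|^2}.
\end{equation}
For $j\in A$ and a valve $l$, let $\Sigma_{jl}=\{|\sigma-\sigma_l|\le\ell,\ \eta\in\Lambda_j\}$. From (\ref{orth}) and (\ref{gamma}) we read off two properties.
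\begin{itemize}
\item[(M1)] On $\Sigma_{jl}$ we have $\mu\ge1+p_{jl}\ge1$, with $\mu=1+p_{jl}$ at $X(\sigma_l,\eta_j)$. Elsewhere in $Q\cap\{\eta\ge0.3\}$, $\mu=2$.
\item[(M2)] On the curve $\sigma=\sigma_l$ of a valve, $\mu=2$ outside the cells, and $\gamma^2|\nabla\sigma|^2\le\Gamma/(1+p_{jl})$ on each inner cell $\Lambda_j$.
\end{itemize}

\noindent e) \emph{Choice of the constants.}
We need three elementary estimates.

\emph{Crossings.} Let $z\in\{\pm\sigma,\pm\eta\}$. Suppose that, during a time interval $I$ spent in $|r-a|\le2$, $z$ increases by $\Delta$ while $\langle\nabla z,b\rangle\le-K$. By (\ref{CS}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{cross}
\int_IL\,dt\ge c_0\frac{(\Delta+K|I|)^2}{|I|}\ge c_0\max\{4K\Delta,\ K^2|I|\},
\end{equation}
where $c_0>0$ depends only on $\bar\gamma$, $M$ and the coordinates. Thus there is $c_*\in(0,1]$ such that each of the following costs at least $c_*$: crossing a core backwards; going between cells of different bundles; and going between two cells of one bundle while keeping distance at least $2\ell$ from its open gates.

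\emph{Transfers.} Let $t_*=\min\{1,1/(100\bar v)\}$. Any point of $Q_1+y(t)$ is joined to any point of $Q_1+y(t+t_*)$ by the arc on which $x-y$ is affine in time. We use this arc with $u_0=0$ and call it a \emph{transfer}. Its speed is at most $\bar v+2/t_*$, and it stays within $0.01$ of the segment joining its endpoints. If both endpoints have $r\le a+0.31$, it avoids the supports of $\psi_1$ and $\psi_2$. Its effort is then at most a constant $C_0$ independent of $F,\kappa,K_1,K_2$. The same bound holds for keeping $x-y$ constant during a time at most $t_*$, starting from $r\le a+0.31$.

\emph{The entry phase.} Let $y$ go straight from $0$ to $a$ at speed $\bar v$, and then rest for two time units. Let the follower first keep $x=y$, and then transfer to $X(0,0.2)$. Next the follower moves along $\sigma=0$ with $\dot\eta=1+\max\{\psi,0\}$ up to a lane of $A$, and rests there at no cost. This is feasible by (G2), and the endpoint lies in $\bar E$. The control and the effort are bounded by a constant $C_1$ that depends on $K_1$, but not on $F,\kappa,K_2$.

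We now choose rational constants in the following order:
\begin{align}
K_1:&\quad0.16\,c_0K_1\ge8(C_0+2),\label{K1}\\
K_2:&\quad0.16\,c_0K_2\ge C_1+3,\label{K2}\\
\bar u:&\quad\bar u\ge C_1+\sup|b|+\bar v+M+2/t_*,\qquad\bar u>\bar\alpha\bar u+1,\label{ubar}\\
\kappa:&\quad(1+3d\kappa)(\bar\alpha\bar u+1)^2\le\bar u^2,\qquad32\,(6\bar u^2+4)\,\kappa\le c_* .\label{kappa}
\end{align}
Here $\bar\alpha=\bar\gamma/(\bar\gamma^2+M^2)^{1/2}$, which is less than $1$ because $M>0$. By (\ref{ubar}), A3 holds, the entry phase is admissible, and every transfer is admissible with effort at most $\bar u^2$.

Take $\Gamma$, $\Gamma'$ and $\ell/\pi$ rational. Take $\Phi$ and the cutoffs in $r$ or $\eta$ piecewise polynomial, and the cutoffs in $\sigma$ piecewise polynomial in the local variables $\tan((\sigma-\sigma_l)/2)$, all with algebraic coefficients and breakpoints. The map $x\mapsto e^{\ii\sigma}$ is then semialgebraic over $\mathbb Q$, and this class is closed under the operations used above, including differentiation. Items 1 and 2 of Theorem \ref{main} follow.

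\subsection{The Lower Bound}

A \emph{route} of $B_\iota$ is a continuous function $Y:\R\to\R$ that is affine within distance $\ell$ of each gate open to $B_\iota$, and equals some $\eta_j$, $j\in B_\iota$, on each remaining interval. The only route of lane $0$ is $Y\equiv\eta_0$. We write $j(l)$ for the lane that a route uses at valve $l$.

\begin{proposition}\label{p:shadow}
Let a response satisfy $\eta\ge0.3$ on a time interval $I$, and let $Y$ be a route. If $Y\equiv\eta_0$, assume also that $\chi_l(\sigma(t))=0$ on $I$ for all idle valves $l$. Then $\tilde x=X(\sigma,Y(\sigma))$ is the arc of a response on $I$ to the same motion, with $\tilde u_0=0$ and
\[
\tilde L\le\Big(1+\sum_lp_{j(l)l}\,\chi_l(\sigma)\Big)w .
\]
\end{proposition}

Consider any motion, and a $1$-optimal response with $x(T)\in\bar E$. Then $\eta(T)\ge0.49$, while $|x(0)|\le1$. Let $t_0$ be the last time at which $\eta=0.3$, and let $t_1=\min\{t_0+t_*,T\}$. Define a schedule by
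\[
\tau_l=\int_{t_1}^T\chi_l(\sigma)\,w\,dt\qquad(l\text{ an active valve}).
\]
Let $\mathcal H$ be the set of times in $[t_0,T]$ at which the arc lies in none of the sets $\Sigma_{jl}$. The follower is free to go backwards and to change lanes inside a block. The next estimate shows that a nearly optimal follower gains nothing from this.

\begin{proposition}\label{p:outer}
With this notation,
\[
\int_{t_0}^TL\,dt\ \ge\ \int_{t_1}^Tw\,dt+\kappa\mathcal A(\tau)+\frac18\int_{\mathcal H}L\,dt .
\]
\end{proposition}

After $t_0$ the arc crosses the strip $0.38\le\eta\le0.42$ outwards. By (\ref{cross}) and (\ref{K1}), the last term above is at least $C_0+2$.

Now choose $\iota$ and a route of $B_\iota$ that minimize $\sum_lp_{j(l)l}\tau_l$. Build a competing response as follows. It agrees with the given one up to $t_0$, transfers to the arc $\tilde x$ of Proposition \ref{p:shadow} during $[t_0,t_1]$, and then follows $\tilde x$. If $T<t_0+t_*$, it simply keeps $x-y$ constant after $t_0$. Its effort on $[t_0,T]$ is at most
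\[
C_0+\int_{t_1}^Tw\,dt+\kappa\min_\iota\mathcal B_\iota(\tau).
\]
Since the given response is $1$-optimal, Propositions \ref{p:outer} and \ref{p:comb} yield
\[
1\le\kappa\Big(\min_\iota\mathcal B_\iota(\tau)-\mathcal A(\tau)\Big)\le\kappa\,2^{-\nu(F)}|\tau|_1\le\kappa\,2^{-\nu(F)}(\bar u^2+1)\,T .
\]
In the last step we used $w\le L\le\bar u^2+1$. This proves item 3.

\subsection{A Motion That Makes the Follower Exit}

Let $\nu(F)<\infty$. Take the schedule $\tau$ of Proposition \ref{p:comb}, supported in blocks $0,\dots,2k_0-1$ for some $k_0$. Scale it so that $|\tau|_1=\beta/3$, where $\beta=c_*/2$. Extend it to the idle valves by putting $\tau_l=2\beta/3$ at the idle valve of block $0$, and $\tau_l=0$ at the others. Then, summing over all valves,
\begin{equation}\label{sums}
\sum_l\tau_l=\beta,\qquad\sum_lp_{0l}\tau_l=\beta/6 .
\end{equation}
Put $\beta'=\min\{\kappa\mathcal B_0(\tau),\beta/6\}>0$. Since $\mathcal A(\tau)=0$, each block $k$ has a lane $j_k\in A$ with $p_{j_kl}\tau_l=0$ at all its valves.

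Let $\delta>0$ be small, and let $g_\delta=g(\sigma_l-\delta)>0$, which is the same for all valves. Below, $o(1)$ refers to $\delta\to0$ and is uniform over responses. In one \emph{round}, $y=ae^{\ii\theta}$ goes from $\theta=0$ to $\theta=2k_0\pi$ with $|\dot\theta|=\delta$. It stops for a time $1/\delta$ at each gate. On first reaching a valve $l$ of block $k$, the leader performs four operations before moving on.
\begin{itemize}
\item[(i)] Wait at $\theta=\sigma_l$ for a time $4\ell/\delta$.
\item[(ii)] Advance to $\theta=\sigma_l+2h_1$.
\item[(iii)] Return to $\theta=\sigma_l-\delta$.
\item[(iv)] Shake the disc about its boundary point $x^\circ=X(\sigma_l-\delta,\eta_{j_k})$ for a time $T_l=\Gamma\tau_l/g_\delta^2$.
\end{itemize}
In (iv), $y=x^\circ-\mathbf n^\circ(t)$. The unit vector $\mathbf n^\circ$ turns back and forth, with angular speed $\bar v$, between its initial position and a position slightly closer to $x^\circ/|x^\circ|$. These two directions differ because $|x^\circ|<R$. Thus $|\dot y|=\bar v$ and $|y|^2=|x^\circ|^2+1-2\langle x^\circ,\mathbf n^\circ\rangle\le a^2$.

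We use a whole number of oscillations, of amplitude at most $\delta$. By (G1) and continuity, the amplitude can be taken so small that, throughout (iv), the disc lies in
\begin{equation}\label{amp}
\{\sigma_l-3h_1<\sigma\le\sigma'\}\quad\text{for some }\sigma'\in(\sigma_l-\delta,\sigma_l)\text{ with }g(\sigma')\ge(1-\delta)g_\delta .
\end{equation}

\begin{proposition}\label{p:ref}
Starting from any point $X(0,\eta_j)$ with $j\in A$, the follower can go through one round, and end at a point of the same kind, with effort $\beta+o(1)$.
\end{proposition}

\begin{proposition}\label{p:press}
Let $I_l$ be the time interval of operations (iii) and (iv) at valve $l$, and consider a response with $\int_{I_l}L\,dt<c_*$. Let $m_l$ be the least of the number $2$ and of the numbers $1+p_{jl}$ for the cells $\Lambda_j$ met during $I_l$. Then $\int_{I_l}L\,dt\ge m_l\tau_l-o(1)$.
\end{proposition}

We claim that the effort of any response during one round is at least
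\begin{equation}\label{round}
\beta-o(1)\ \text{ in all cases},\qquad\beta+\beta'-o(1)\ \text{ if it meets no outer cell in that round}.
\end{equation}
This is clear if the effort is at least $c_*=2\beta$. Otherwise the response meets cells of at most one bundle, and we sum Proposition \ref{p:press} over the valves.
\begin{itemize}
\item If it meets no cell, then $\sum m_l\tau_l=2\beta$.
\item If the bundle is $A$, then $m_l\ge1$ and the sum is at least $\beta$.
\item If the bundle is lane $0$, the sum is at least $\beta+\beta/6$ by (\ref{sums}).
\item Suppose the bundle is $B_\iota$. Consider the valves of the round between two consecutive gates open to $B_\iota$. From the start of the first corresponding $I_l$ to the end of the last, the disc stays at distance at least $\lambda-3h_1\ge2\ell$ from these gates, by (G1) and (\ref{amp}). So the response meets at most one cell in that time. The sum is therefore at least $\beta+\kappa\mathcal B_\iota(\tau)$.
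\end{itemize}
This proves (\ref{round}).

Fix an integer $\bar n\ge2$ with $\bar n\beta'\ge C_1+2$. The leader performs the entry phase and then $\bar n$ rounds. By Proposition \ref{p:ref}, every $1$-optimal response has
\begin{equation}\label{budget}
J_L\le C_1+\bar n\beta+1+o(1).
\end{equation}
For small $\delta$, (\ref{round}) shows that such a response meets an outer cell in some round.

Suppose that $\eta(T)\le0.58$. Then the response later crosses the strip $0.58\le\eta\le0.62$ inwards, during some interval $I$. By (\ref{cross}) and (\ref{K2}), this costs at least $C_1+3$. By (\ref{cross}) and (\ref{budget}), $|I|$ is bounded independently of $\delta$. A round lasts at least $1/\delta$, so $I$ lies within two consecutive rounds. Since $2\beta\le1$,
\[
J_L\ge C_1+3+(\bar n-2)\beta-o(1)\ge C_1+\bar n\beta+2-o(1),
\]
which contradicts (\ref{budget}) for small $\delta$.

Hence $|x(T)|\ge a+0.57>R-1/2$. As $y(T)=a$, we also have $|\arg x(T)|\le h_1\le2/R$. Thus $x(T)\in\bar E$ for every $1$-optimal response. This proves item 4 and completes the proof of Theorem \ref{main}.

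\section{Conclusions}\label{sec:concl}

Once the exit condition concerns the follower, the time-optimal bilevel sweeping problem contains Hilbert's tenth problem, even for two discs in the plane and fully controllable isotropic dynamics. The difficulty comes from the hierarchy, since the same instances are solved in bounded time by a cooperating follower. Allowing the follower a fixed tolerance does not remove it. This does not bear on the validity of necessary optimality conditions, but no numerical method, indirect or otherwise, can solve every instance of the class.

The construction uses an unbounded horizon, a specially designed drift, and exact relations between the mobilities of different lanes. We do not claim that the impossibility of exit persists under arbitrary small perturbations of $b$ and $\gamma$. The cases of a prescribed deadline, of a linear drift, of a reaction that is not charged, and of dimension one are not settled here.

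\appendix
\section*{Appendix}

\noindent\textbf{Proof of Proposition \ref{p:comb}.}
Let $\Theta(z)$ be the supremum of $0$ and of the numbers $\langle F,Pz\rangle$, where $P$ ranges over all finite products of $P_1,\dots,P_N$, the identity included. Then $\Theta$ is sublinear, and
\[
0\le\Theta(z)\le|z|_1,\qquad\Theta(P_iz)\le\Theta(z),\qquad\langle F,z\rangle\le\Theta(z).
\]
A product with $n_i$ factors $P_i$ sends $\mathbf m(0)$ to a positive multiple of $\mathbf m(n)$, of norm at most $2^{-|n|_1}$. Hence $\Theta(\mathbf m(0))\le2^{-\nu(F)}$.

Put $z_k=\sum_iz_k^i$. If $i$ attains the minimum defining $\alpha_k$, then
\[
\sum_{i'=0}^N\Theta(z_k^{i'})\le\Theta(z^i_k)+\alpha_k\le\Theta(z_k)+2\alpha_k .
\]
By the definition of $\xi_k$, it follows that
\[
\langle F,z_k^0\rangle+\Theta(z_{k+1})\le\Theta(z_k)+2\alpha_k+|\xi_k|_1+2^{-\nu(F)}\varsigma_{k+1}.
\]
Summing over $k$ and using $|\xi_k|_1\le d|\xi_k|_\infty$, we get $\frac12(\mathcal B_0+\mathcal B_1)-\mathcal A\le2^{-\nu(F)}|\tau|_1$.

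Now let $F(n)>0$ and $|n|_1=\nu$. Choose $i_0,\dots,i_{\nu-1}$ containing each $i\ge1$ exactly $n_i$ times, and put $i_\nu=0$. Set $\varsigma_0=1$, $z_0^{i_0}=\mathbf m(0)$, and $z_{k+1}^{i_{k+1}}=P_{i_k}z_k^{i_k}$ for $0\le k<\nu$. Let all other entries vanish. Then all $\alpha_k$ and $\xi_k$ vanish, and $\mathcal B_0=\mathcal B_1=\langle F,z^0_\nu\rangle>0$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{p:dom}.}
Let $r=|x|$ and $r'=|x'|$. We have $re^{\ii h(r)}=a+e^{\ii\vartheta}$ and $r'e^{\ii h(r')}=a+e^{\ii\vartheta'}$, where $0\le\vartheta\le\vartheta'\le\pi/2$ because $r\ge r'\ge\sqrt{a^2+1}$. Rotate so that $x=a+e^{\ii\vartheta}$, and write $y=a+\Delta$. From $|y|\le a$ we get $\operatorname{Re}\Delta\le0$. The condition $x\in Q_1+y$ reads
\[
\operatorname{Re}\Delta\,\cos\vartheta+\operatorname{Im}\Delta\,\sin\vartheta\ge|\Delta|^2/2 .
\]
This forces $\operatorname{Im}\Delta\ge0$. The left side is therefore nondecreasing in $\vartheta\in[0,\pi/2]$, and so $a+e^{\ii\vartheta'}\in Q_1+y$.

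Applying this also to the mirror image of $y$ in the line through $0$ and $x$, we find that both points of modulus $r'$ and argument $\arg x\pm(h(r')-h(r))$ lie in $Q_1+y$. The disc meets the circle of radius $r'$ in an arc of angle less than $\pi$, so it contains the short arc between these points. Finally, $\arg x'=\arg x+h(r')-\omega(r)$ and $h(r)\le\omega(r)\le h(r')$. Thus $x'$ lies on that arc. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{p:shadow}.}
We have $|x|\ge a+0.29$ and $a+0.14\le|\tilde x|\le a+0.26$. So $\tilde x\in Q_1+y$ by Proposition \ref{p:dom}. Set $\tilde u=(\dot{\tilde x}-b(\tilde x))/\gamma(\tilde x)$.

On lane $j$ we have $\psi=0$, so $\dot{\tilde x}-b=(\dot\sigma-g)X_\sigma$. By (\ref{gamma}), $\gamma^2\ge\Gamma|X_\sigma|^2/(1+\sum_lp_{jl}\chi_l)$ there, which gives the bound on $\tilde L$. Within distance $\ell$ of an open gate, we have $g=0$, $b(\tilde x)=0$, $\gamma^2\ge\Gamma'$ and $|Y'|\le1/\ell$. Hence $\tilde L\le\dot\sigma^2/\Gamma=w$.

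It remains to check that $\tilde u\in U$, and here the truncation is used. Along the given response $\mu\ge1$ by (M1), so
\[
\sqrt w\le\frac{(\gamma\bar u+M)|\nabla\sigma|}{\sqrt\Gamma}\le\frac{\gamma\bar u+M}{\sqrt{\gamma^2+M^2}}\le\bar\alpha\bar u+1 .
\]
By (\ref{kappa}), $|\tilde u|^2\le(1+3d\kappa)w\le\bar u^2$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{p:outer}.}
By (\ref{mu}) and (M1), $L\ge\frac32w+\frac14L$ on $\mathcal H$, and $L\ge(1+p_{jl}\chi_l)w$ when $x\in\Sigma_{jl}$. For an active valve $l$, let $p_l(t)=p_{jl}$ if $x(t)\in\Sigma_{jl}$ for some $j\in A$, and $p_l(t)=\frac12$ otherwise. Then
\begin{equation}\label{split}
\int_{t_0}^TL\,dt\ge\int_{t_1}^Tw\,dt+\sum_kW_k+\frac14\int_{\mathcal H}L\,dt,\qquad W_k=\sum_l\int_{t_1}^Tp_l\,\chi_l\,w\,dt\ge0,
\end{equation}
where the sum defining $W_k$ runs over the active valves of block $k$.

Call block $k$ \emph{mixed} if, during $[t_1,T]$, the arc meets sets $\Sigma_{jl}$ of two different lanes $j$ at active valves of this block. If the block is not mixed, there is one lane $j$ with $p_l(t)\ge p_{jl}$ for all its active valves and all $t\in[t_1,T]$. Hence $W_k\ge2\kappa\alpha_k$.

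To treat mixed blocks, let $l'$ be the first valve and $l''$ the idle valve of block $k$. Put
\[
Z_k=[\sigma_{l'}-3\ell,\ \sigma_{l''}-2\ell],\qquad Z_k'=[\sigma_{l'}-\ell,\ \sigma_{l''-1}+\ell],\qquad S_k=\int_{\mathcal H\cap\{\sigma\in Z_k\}}L\,dt .
\]
The intervals $Z_k$ are pairwise disjoint, so $\sum_kS_k\le\int_{\mathcal H}L\,dt$. Each $Z_k$ is at distance more than $2\ell$ from the gates, and it misses the support of $\chi_l$ for every idle valve. It begins and ends with a core, and $Z'_k$ lies between these two cores.

A \emph{visit} is a connected component of $\{t\in[t_1,T]:\sigma(t)\in Z_k\}$ on which $\sigma$ meets $Z_k'$. Their number $n_k$ is finite because $\sigma$ is Lipschitz. Between two consecutive visits, $\sigma$ goes from $Z'_k$ out of $Z_k$ and back. It therefore crosses one of the two cores backwards, at times belonging to $\mathcal H$. Thus $S_k\ge c_*(n_k-1)$. If the block is mixed and $n_k=1$, the arc crosses a ridge while $\sigma\in Z_k$, so $S_k\ge c_*$. In either case,
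\begin{equation}\label{visits}
n_k\le2S_k/c_*\quad\text{for every mixed block}.
\end{equation}

Next we bound the contribution of one visit $I$ to $|\tau^k|_1$. Let $I'$ be $I$ with an interval of length $t_*$ removed at each end. If $I'\ne\emptyset$, modify the response on $I$ only: transfer to lane $0$, follow the arc of Proposition \ref{p:shadow} on $I'$, and transfer back. The new effort on $I$ is at most $2\bar u^2+\int_{I'}(1-\frac12\sum_l\chi_l)w\,dt$. The old effort is at least $\int_{I'}w\,dt$. By $1$-optimality,
\[
\sum_l\int_{I'}\chi_lw\,dt\le4\bar u^2+2 .
\]
The set $I\setminus I'$ has length at most $2$, so it contributes at most $2(\bar u^2+1)$. Therefore $|\tau^k|_1\le(6\bar u^2+4)n_k$.

For a mixed block, (\ref{visits}) and (\ref{kappa}) now give $2\kappa\alpha_k\le2\kappa|\tau^k|_1\le S_k/8$. Hence $W_k\ge2\kappa\alpha_k-S_k/8$ for all blocks. Inserting this in (\ref{split}) proves the proposition. \qed

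\medskip
\noindent\textbf{Proof of Proposition \ref{p:ref}.}
In block $k$, the follower keeps $\sigma=\theta$ and $\eta=\eta_{j_k}$, with three exceptions.
\begin{itemize}
\item During the stop at gate $k$, the follower moves along $\sigma=k\pi$ to lane $j_k$ with $|\dot\eta|\le\delta$. The drift vanishes on this path.
\item On first reaching $\sigma_l-4\ell$, where the drift vanishes, the follower waits until $\theta=\sigma_l$. During (i), the follower moves to $\sigma_l$ with $\dot\sigma=g(\sigma)+\delta$, which takes at most $4\ell/\delta$, and rests there.
\item During (iv), the follower rests at $x^\circ$.
\end{itemize}
This arc is feasible by (G2), since $4\ell\le2h_0$. Note that $g=0$ on $[\sigma_l,\sigma_l+2h_1]$, and $g\le g_\delta=O(\delta)$ on $[\sigma_l-\delta,\sigma_l]$. So outside (iv) we have $|\dot x-b|=O(\delta)$, during a total time $O(1/\delta)$. With $u_0=0$, this costs $O(\delta)$.

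During (iv), $x^\circ$ is a boundary point with outward normal $\mathbf n^\circ$, and $b=g_\delta X_\sigma$. By (\ref{orth}) and (G2), $\mathbf n^\circ=b/|b|+o(1)$. Take $u_0=M|b|/(\gamma^2+M^2)$ and $u=(Mu_0\mathbf n^\circ-b)/\gamma$. These controls keep the follower at rest and are admissible for small $\delta$. By (\ref{orth}) and (M1),
\[
L=(1+o(1))\frac{|b|^2}{\gamma^2+M^2}=(1+p_{j_kl}+o(1))\frac{g_\delta^2}{\Gamma}.
\]
Since $p_{j_kl}\tau_l=0$, operation (iv) costs $\tau_l+o(1)$. Summing and using (\ref{sums}) gives the result. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{p:press}.}
We may assume $\tau_l>0$, so that $T_l\to\infty$. The constants $C$ below do not depend on $\delta$ or on the response. At the start of $I_l$ we have $\sigma\ge\sigma_l$ by (G1). The effort is too small for a backward crossing of the core, so $\sigma>\sigma_l-3\ell$ throughout $I_l$. Let $I$ be the time interval of (iv). By (\ref{amp}) and the monotonicity of $g$, we have $g(\sigma)\ge(1-\delta)g_\delta$ on $I$. Hence
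\begin{equation}\label{impulse}
\int_I\big(g(\sigma)-\dot\sigma\big)\,dt\ge(1-\delta)g_\delta T_l-3\ell .
\end{equation}

By (\ref{CS}), $\int_I[(\dot\sigma-g)^2+(\dot\eta-\psi)^2]\,dt\le C$. In the region concerned, $\psi$ depends on $\eta$ only. So $\int_Ig\dot\sigma\,dt$ and $\int_I\psi\dot\eta\,dt$ are increments of bounded primitives, and
\begin{equation}\label{energy}
\int_I\big(|\dot x|^2+g(\sigma)^2\big)\,dt\le C .
\end{equation}
Fix $\epsilon\in(0,\ell)$. By (\ref{energy}), the time spent in $\{\sigma<\sigma_l-\epsilon\}$ during $I$ is bounded by a constant depending on $\epsilon$.

The time spent in contact while $\eta$ is in an inner cell is also bounded. Indeed, let $\mathbf n=x-y$. Almost everywhere on the contact set, $\langle\dot x,\mathbf n\rangle=\langle\dot y,\mathbf n\rangle$. Since $\dot y\perp\mathbf n^\circ$ and $|\dot y|=\bar v$,
\[
|\langle\dot y,\mathbf n\rangle|=\frac{\bar v}2\,|\mathbf n-\mathbf n^\circ|\,|\mathbf n+\mathbf n^\circ|=\frac{\bar v}2\,|x-x^\circ|\,|x-(2y-x^\circ)| .
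\]
Here $|x^\circ|\ge a+0.69$, and $|2y-x^\circ|^2=2|y|^2+2-|x^\circ|^2\le a^2$. In an inner cell, $a+0.14\le|x|\le a+0.26$. Thus $|\dot x|\ge\bar v/50$ at almost all such times, and (\ref{energy}) bounds their measure.

At all remaining times of $I$, (M1), (M2) and the Lipschitz continuity of the data give
\[
(\gamma^2+M^2\mathbf 1_c)|\nabla\sigma|^2\le\Gamma/m_l+C\epsilon .
\]
The right side of (\ref{impulse}) is positive for small $\delta$. Combining (\ref{impulse}) with (\ref{CS}) and the Cauchy--Schwarz inequality, we obtain
\[
\big((1-\delta)g_\delta T_l-3\ell\big)^2\le\Big[\Big(\frac\Gamma{m_l}+C\epsilon\Big)T_l+C_\epsilon\Big]\int_IL\,dt .
\]
Divide by $T_l$ and recall that $g_\delta^2T_l=\Gamma\tau_l$. Letting $\delta\to0$, and then $\epsilon\to0$, proves the proposition. \qed

\end{document}
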